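# The Minimax Budget of Univariate Zeroth-Order Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the budget model of Bachoc, Cesari, Colomboni and Paudice, a convex function of one variable is observed through intervals that shrink as more budget is invested in a query point. We determine, up to an absolute constant factor, the total budget needed to guarantee error $\varepsilon$ on all $L$-Lipschitz convex functions on an interval $I$, whenever $L|I|\ge 64\varepsilon$. The result concerns deterministic optimizers that know the parameters of the problem, and it holds for every monotone relation between budget and accuracy. When a budget $\beta$ buys an interval of length $c/\beta^\alpha$, the optimal error for a large total budget $B$ is $\frac c2\big(\Theta(\alpha+\alpha^{-1/2})/B\big)^\alpha$. When all intervals have length $\delta\le L|I|/64$, the optimal error for a large number $T$ of queries is $\frac\delta2(1+\Theta(T^{-2}))$. We also characterize the accuracy laws for which fine budgets remove the dependence on $L$.

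## 1 Introduction

How much computation does it take to minimize a convex function of one variable whose values can only be approximated, at a price that grows with the accuracy?

Bachoc et al. (2022) formalized this question as *zeroth-order budget convex optimization*. In their model, a point that has received a budget $\beta$ reveals an interval of length at most $c/\beta^\alpha$ containing its value. If a total budget $B$ arrives in portions of size at most $b$, their Dyadic Search algorithm has error at most

$$c_1\frac{c}{B^\alpha}+c_2L|I|e^{-c_3B/b} \tag{1}$$

on every $L$-Lipschitz convex function on $I$. They obtain $c_1\le 12\big(48/(2^{1/\alpha}-1)\big)^\alpha$, and prove a lower bound of the same form with $c_1=1/4$.

These bounds give the right power of $B$. However, a constant factor in the error can be a large factor in the budget. The budgets corresponding to the two values of $c_1$ differ by a factor of order $24^{1/\alpha}$ as $\alpha\to0$, and of order $\alpha$ as $\alpha\to\infty$. If evaluations converge logarithmically, losing a factor 2 in accuracy squares the budget.

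We close this gap up to an absolute constant factor, for all accuracy laws at once. Let $\kappa(\delta)$ be the budget that buys an interval of length $\delta$, and let $B^\star$ be the least total budget that guarantees error $\varepsilon$. Throughout, optimizers are deterministic and know the parameters, $L|I|\ge64\varepsilon$, and $\asymp$ hides only absolute constants. Our contributions are the following.

- We prove a lower bound on $B^\star$ for every nonincreasing $\kappa$, and give an algorithm that matches it (Theorems 1 and 2). For convex $\kappa$, the result reads
$$B^\star\asymp\int_{4\varepsilon}^{L|I|}\frac{\kappa(\delta)+b}{\delta}\,d\delta+\inf_{0\le\delta<2\varepsilon}\frac{\kappa(\delta)+b}{\sqrt{1-\delta/(2\varepsilon)}}. \tag{2}$$
No constant is lost inside the argument of $\kappa$.
- We show that the best constant in (1), for large $B$, is $c_1=\frac12\big(\Theta(\alpha+\alpha^{-1/2})\big)^\alpha$. So the growth $\alpha^\alpha$ in the bound for Dyadic Search is unavoidable. For small $\alpha$, Dyadic Search needs more than the optimal budget by a factor exponential in $1/\alpha$.
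- We show that, with intervals of fixed length $\delta$, the infimum of the achievable errors is exactly $\delta/2$. It is approached at rate $T^{-2}$ and never attained.
- Bachoc et al. found that, for power laws, the dependence on $L$ disappears as $b\to0$. We show that, for achievable $\varepsilon$, this happens exactly when $\int^\infty\kappa(\delta)\,d\delta/\delta<\infty$.

**Related Work.** The closest work is Bachoc et al. (2022), whose constants we quoted above. Its journal successor (Bachoc et al., 2024) gives a near-optimal univariate algorithm, with applications to stochastic and multivariate problems. The lower bound of the 2022 paper hides two affine functions in the same intervals, which already rules out errors below $\delta/2$. We are not aware of an earlier proof that $\delta/2$ can be approached, or of the rate at which this is possible.

For exact values, the classical method is that of Kiefer (1953). Orseau and Hutter (2023) exploit convexity by tracking the region in which the minimum can lie. For independent sub-Gaussian noise, Carpentier et al. (2026) attain the optimal rate $T^{-1/2}$ in one dimension. For bounded adversarial noise, Belloni et al. (2015) and Risteski and Li (2016) study how the order of the tolerable noise depends on the dimension.

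Costs that depend on precision are standard in information-based complexity, as is choosing an output from the set of all functions compatible with the data (Plaskota, 1996). Suvorikova et al. (2026) and Paing and Jacot (2026) study such costs for gradient-type methods. Our covering argument is of the kind used to bound the cost of certificates in Lipschitz optimization (Hansen et al., 1991; Bachoc et al., 2021; de Montbrun and Gerchinovitz, 2023).

The first term of (2) uses known tools: three-point elimination (Agarwal et al., 2013; Bachoc et al., 2022) and a nested resisting oracle (Nemirovski and Yudin, 1983). The main new arguments concern the second term.

**Outline of the paper.** Section 2 fixes the model. Section 3 describes the algorithm, and Section 4 gives its guarantee. Section 5 proves the lower bound, Section 6 derives the consequences listed above, and Section 7 concludes.

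## 2 Setting

We use the protocol of Bachoc et al. (2022). Let $I$ be a compact interval and $f\colon I\to\mathbb R$ an unknown continuous convex function. Each round $t=1,2,\dots$ proceeds as follows.

1. The environment reveals a budget $b_t\in(0,b]$.
2. The optimizer invests it in a point $X_t\in I$.
3. The environment reveals an interval $J_t\ni f(X_t)$.
4. The optimizer recommends a point $R_t\in I$.

The environment may be adaptive. The error at time $T$ is $f(R_T)-\min_I f$. We write $\mathfrak B_t$ for the total budget invested in $X_t$ up to and including round $t$, and $J^-,J^+$ for the endpoints of an interval $J$.

**Assumption 1.** There is a nonincreasing, right-continuous function $\kappa\colon[0,\infty)\to[0,\infty]$ such that $\mathfrak B_t\ge\kappa(\delta)$ implies $|J_t|\le\delta$, for all $t$ and $\delta$.

The power law of Bachoc et al. is $\kappa(\delta)=(c/\delta)^{1/\alpha}$. Right-continuity is no restriction, since replacing $\kappa$ by its right limit does not change which answers are allowed.

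The *minimax budget* $B^\star$ is the least value of $Tb$ for which some deterministic optimizer, given $T$ budgets equal to $b$, has error at most $\varepsilon$ at time $T$. This must hold for every $L$-Lipschitz convex $f$ and all answers satisfying Assumption 1. If there is no such $T$, then $B^\star=\infty$.

To state the bounds, we measure lengths in units of $2\varepsilon$. Set

$$k(s):=\kappa(2\varepsilon s)+b,\qquad \Lambda:=\frac{L|I|}{2\varepsilon}\ge32.$$

For $\sigma\in[0,1)$ and $u\in[0,1]$, let

$$\psi_\sigma(u):=\inf_{\sigma\le s<1+u^2}\frac{k(s)}{1+u^2-s}.$$

The function $\psi_\sigma$ is nonincreasing. The infimum is attained, because $k$ is lower semicontinuous and $k\ge b>0$. The *search cost* and the *certification cost* are

$$\mathsf S:=\int_2^\Lambda\frac{k(s)}s\,ds,\qquad \mathsf C:=\inf_{0\le\sigma<1}\Big\{k(\sigma)+\int_0^1\psi_\sigma(u)\,du\Big\}.$$

Here $\sigma$ stands for the shortest length that the optimizer pays for. Note that $k(2)\le\mathsf C$. Proposition 1 simplifies $\mathsf C$ when $\kappa$ is convex.

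In the algorithm and in the proofs of both theorems, we rescale function values so that $\varepsilon=1/2$. Then $k=\kappa+b$.

## 3 Conflict Search

To *evaluate $x$ to length $s$* means to query $x$, at least once, until it has received a budget of at least $\kappa(s)$. This costs at most $k(s)$ and yields an interval $J_x$ of length at most $s$.

Let $\mathcal F$ be the set of continuous convex functions on $I$ that are compatible with all the intervals received so far. The algorithm keeps an interval $W$ that contains all minimizers of all functions in $\mathcal F$.

A *conflict* is a triple $x<z<y$ of points of $W$ for which there are $g,h\in\mathcal F$ with

$$g(z)-g(x)>\tfrac12\qquad\text{and}\qquad h(z)-h(y)>\tfrac12.$$

We call $x$ its left end and $y$ its right end. In a conflict, $g$ requires a recommendation to the left of $z$, while $h$ requires one to the right. New data can remove conflicts but cannot create them.

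Suppose there is no conflict. Then the compact intervals $\{w\in W:g(w)\le\min g+\frac12\}$, for $g\in\mathcal F$, intersect pairwise: a point separating two of them would form a conflict with two minimizers. So all these intervals have a common point, and that point has error at most $1/2$.

**Algorithm 1 (Conflict Search).**

*Input:* $I,\kappa,b,L,\varepsilon$, with $\mathsf C<\infty$.

*Initialization:* Set $W:=I$. Choose $\sigma\in[0,1)$ with $k(\sigma)+\int_0^1\psi_\sigma\le2\mathsf C$.

1. For $s=2^{\lfloor\log_2\Lambda\rfloor},\dots,8,4,2$, repeat the following.
   - Let $l,m,r$ be the points at $\frac14,\frac12,\frac34$ of $W$. Evaluate each to length $s$.
   - If $J_l^-\ge J_m^++s$, remove from $W$ the points to the left of $l$.
   - Otherwise, if $J_r^-\ge J_m^++s$, remove the points to the right of $r$.
   - If neither holds, pass to the next value of $s$.
2. Change coordinates so that $W=[0,1]$. Evaluate the points $i/288$, for $i=0,\dots,288$, to length $2$.
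3. For epochs $j=0,1,\dots$, as long as a conflict exists, do the following.
   - Let $u_j:=2^{-j}$, let $s_j$ attain the infimum defining $\psi_\sigma(u_j)$, and let $\theta_j:=(1+u_j^2-s_j)/2$.
   - Form two *windows*: the smallest closed interval containing the left ends of all conflicts, and the smallest one containing their right ends.
   - In each window, take the coarsest uniform grid that includes the endpoints and has mesh at most $10^{-4}\theta_j$. Evaluate its points to length $s_j$.
4. From now on, recommend a point $w\in W$ with $g(w)\le\min g+\frac12$ for all $g\in\mathcal F$.

Recommendations made before Step 4 are arbitrary.

## 4 Upper bound

**Theorem 1.** *Suppose that Assumption 1 holds, $L|I|\ge64\varepsilon$ and $\mathsf C<\infty$. Let $f$ be continuous and convex on $I$, and $L$-Lipschitz on the middle half of $I$. For every sequence of budgets in $(0,b]$, Conflict Search spends at most $10^6(\mathsf S+\mathsf C)$ before Step 4, and its recommendation in Step 4 has error at most $\varepsilon$.*

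We make two remarks. First, as with Dyadic Search, the objective need not be globally Lipschitz. Second, Conflict Search is not parameter-free, and we count only its evaluation budget. We have not optimized the constant: for moderate $\alpha$, the numerical bound of Bachoc et al. is smaller. What matters here is that the constant does not depend on $\kappa$.

*Proof sketch.* Steps 1 and 2 use a bounded number of evaluations at each dyadic length. After them, the three points of any conflict are well separated.

In a conflict, convexity forces $g-h$ to increase between $x$ and $y$ by more than

$$\frac{y-x}2\Big(\frac1{z-x}+\frac1{y-z}\Big)\ge2.$$

Evaluating both ends to length $s$ limits this increase to $2s$. This is why the critical length is $s=1$, that is, $2\varepsilon$.

The displayed expression is close to 2 only when $z$ is close to the midpoint of $[x,y]$. So after epoch $j$, only conflicts that are symmetric up to $u_j$ survive. Two conflicts can be combined into new ones, and it follows that both windows have length $O(u_j)$. Epoch $j$ then costs about $u_j\psi_\sigma(u_j)$, and these costs sum to $O(\mathsf C)$. ∎

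The complete proof is in Appendix A.

## 5 Lower bound

We now show that no deterministic optimizer improves on Theorem 1 by more than an absolute constant factor, even if it knows the horizon and all budgets are equal.

**Theorem 2.** *Let $L|I|\ge64\varepsilon$. Suppose that a deterministic optimizer, given $T$ budgets equal to $b$, has error at most $\varepsilon$ at time $T$, for every $L$-Lipschitz convex function and all answers satisfying Assumption 1. Then*

$$Tb\ge\frac{\mathsf S+\mathsf C}{125}.$$

*Together with Theorem 1, this gives $B^\star\asymp\mathsf S+\mathsf C$.*

*Proof.* We use one environment for each of the two costs.

**The certification cost.** Change coordinates so that $I=[-2,2]$. The allowed Lipschitz constant becomes $\Lambda/4\ge8$. Let $\varphi(\beta):=\inf\{s\ge0:\kappa(s)\le\beta\}$. The environment answers

$$J_t:=\big[X_t^2-\varphi(\mathfrak B_t),\,X_t^2\big],$$

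understood as a half-line if $\varphi(\mathfrak B_t)=\infty$. These answers satisfy Assumption 1 and are compatible with $x\mapsto x^2$. Successive answers at the same point are nested.

Let $x_1,\dots,x_n$ be the distinct points queried up to time $T$. Let $\beta_i\ge b$ be the total budget invested in $x_i$, and put $s_i:=\varphi(\beta_i)$. If $s_i$ is finite, right-continuity gives $\kappa(s_i)\le\beta_i$, so

$$k(s_i)\le2\beta_i. \tag{3}$$

By symmetry, we may assume that $R_T\ge0$.

For $a<0$ and $\rho>|a|$, consider

$$f_{a,\rho}(x):=x^2-\big(\rho-|x-a|\big)_+^2.$$

On $[a-\rho,a]$ this is the tangent to the parabola at $a-\rho$. On $[a,a+\rho]$ it is the tangent at $a+\rho$, and elsewhere it is the parabola. Hence it is convex, and its Lipschitz constant on $I$ is at most $\max\{4,2(|a|+\rho)\}$. It is compatible with the answers if and only if

$$|x_i-a|+\sqrt{s_i}\ge\rho\quad\text{for all }i. \tag{4}$$

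It is increasing to the right of $a$, with slope $2(a+\rho)$ on $[a,0]$. Therefore

$$f_{a,\rho}(R_T)-f_{a,\rho}(a)\ge2|a|(a+\rho). \tag{5}$$

For $u\in[0,1]$, put

$$\rho(u):=\sqrt{1+u^2},\qquad a(u):=-\frac{\rho(u)+u}2.$$

Then $a(u)\in I$, $\rho(u)>|a(u)|$ and $2(|a(u)|+\rho(u))<6$. For these parameters, the right side of (5) equals $(\rho(u)^2-u^2)/2=1/2$.

Define the compact sets

$$E_i:=\big\{u\in[0,1]:|x_i-a(u)|+\sqrt{s_i}\le\rho(u)\big\}.$$

They cover $[0,1]$. Indeed, if $u$ belonged to none of them, then (4) would hold with $a=a(u)$ and some $\rho$ slightly larger than $\rho(u)$. By (5), the error on the admissible function $f_{a,\rho}$ would exceed $1/2$.

We next show that each $E_i$ is short. Discard the sets of measure zero, and for a remaining one let $u:=\min E_i$. The function $u\mapsto a(u)+\rho(u)=(\rho(u)-u)/2$ has derivative at most $(2^{-1/2}-1)/2<-1/7$ on $[0,1]$. So for every $u'\in E_i$,

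$$a(u)-\rho(u)+\sqrt{s_i}\;\le\; x_i\;\le\; a(u')+\rho(u')-\sqrt{s_i}\;\le\; a(u)+\rho(u)-\sqrt{s_i}-\frac{u'-u}7.$$

Since $\rho(u)+\sqrt{s_i}\ge1$, this gives

$$u'-u\le14\big(\rho(u)-\sqrt{s_i}\big)\le14(1+u^2-s_i).$$

In particular $1+u^2-s_i>0$, and

$$\int_{E_i}\frac{dv}{1+v^2-s_i}\le14. \tag{6}$$

Let $\sigma:=\min_i s_i$. If $\sigma\ge1$, then summing (6) would give $\int_0^1v^{-2}\,dv\le14n$, which is false. So $\sigma<1$. On each remaining $E_i$ we have $\psi_\sigma(v)\le k(s_i)/(1+v^2-s_i)$. Using (3) and (6), and summing over the remaining sets,

$$\mathsf C\le k(\sigma)+\int_0^1\psi_\sigma\le2Tb+14\sum_ik(s_i)\le30\,Tb. \tag{7}$$

**The search cost.** Now change coordinates so that $I=[-1,1]$. The allowed Lipschitz constant is $H_0:=\Lambda/2$. Put $r_j:=4^{-j}$ and $H_j:=8^{-j}H_0$. Starting from $m_0=y_0=0$, let

$$m_{j+1}:=m_j\pm\frac{r_j}4,\qquad y_{j+1}:=y_j+\frac38H_j,$$

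with signs to be chosen by the environment. Define

$$I_j:=(m_j-r_j,m_j+r_j),\qquad \phi_j(x):=y_j+H_j\frac{|x-m_j|}{r_j},\qquad f_j:=\max_{i\le j}\phi_i.$$

Each $f_j$ is convex and $H_0$-Lipschitz. The two candidates for $I_{j+1}$ are disjoint subsets of $I_j$.

For $x\notin I_j$, the triangle inequality gives

$$\phi_{j+1}(x)\le y_j+\frac{H_j}2+\frac{H_j}2\cdot\frac{|x-m_j|}{r_j}\le\phi_j(x).$$

For $x$ in the closure of $I_{j+1}$, it gives

$$\phi_j(x)\le y_j+\frac{H_j}4+H_j\frac{|x-m_{j+1}|}{r_j}\le\phi_{j+1}(x).$$

Thus $f_j=\phi_j$ on the closure of $I_j$. For every $n\ge j$, we have $f_n=f_j$ outside $I_j$, and hence, by convexity, $y_j\le f_n\le y_j+H_j$ on $I_j$.

The environment starts in stage 0. In stage $j$ it acts as follows.

- If $X_t\notin I_j$, it reveals $f_j(X_t)$ exactly.
- If $X_t\in I_j$ and $\mathfrak B_t<\kappa(H_j)$, it reveals $[y_j,y_j+H_j]$.
- Otherwise, it chooses $I_{j+1}\not\ni X_t$, moves to stage $j+1$, and reveals $f_{j+1}(X_t)$ exactly.

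These answers satisfy Assumption 1. The point that ends stage $j$ has received at least $\max\{b,\kappa(H_j)\}\ge k(H_j)/2$. It lies outside $I_{j+1}$, so different stages are ended by different points. If $n$ is the stage after round $T$, it follows that

$$\sum_{j<n}k(H_j)\le2Tb.$$

Finally, choose $I_{n+1}\not\ni R_T$. The function $f_{n+1}$ is compatible with all the answers, and

$$f_{n+1}(R_T)-f_{n+1}(m_{n+1})\ge H_{n+1}.$$

So $H_{n+1}\le1/2$. As $H_0\ge16$, we get $n\ge1$ and $H_{n-1}\le32$. The intervals $[H_j,8H_j]$, for $j<n$, therefore cover $[32,\Lambda]$. Since $k$ is nonincreasing,

$$\mathsf S\le k(2)\ln16+\ln8\sum_{j<n}k(H_j)\le3\mathsf C+5Tb.$$

Combining this with (7) gives $\mathsf S+\mathsf C\le125\,Tb$. ∎

## 6 Examples

We first derive formula (2), and then apply the theorems to particular accuracy laws.

**Proposition 1.** *Let $M:=\inf_{0\le s<1}k(s)/\sqrt{1-s}$. Then $\mathsf C\le3M$. If $\kappa$ is convex, then also $\mathsf C\ge M/4$, so that (2) holds whenever $L|I|\ge64\varepsilon$.*

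*Proof.* Taking $s=\sigma$ in the definition of $\psi_\sigma$ gives $\int_0^1\psi_\sigma\le\frac\pi2k(\sigma)/\sqrt{1-\sigma}$. This proves the first claim.

For the second, note that $M=\infty$ implies $\mathsf C=\infty$, so assume that $M$ is finite. The convex function $\xi\mapsto k(1-\xi)$, defined for $\xi\le1$, dominates the concave function $M\sqrt\xi$ on $[0,1]$. Both are finite on a common open interval. By the separation theorem, there are $p,q$ with

$$k(1-\xi)\ge p+q\xi\quad(\xi\le1),\qquad p+q\xi\ge M\sqrt\xi\quad(0\le\xi\le1).$$

Letting $\xi\to-\infty$ gives $q\ge0$. Since $M>0$, considering small $\xi>0$ gives $p>0$.

Put $u_0:=\min\{1,\sqrt{p/q}\}$, with $u_0=1$ if $q=0$. For $u\le u_0$ and $-u^2<\xi\le1$,

$$\frac{k(1-\xi)}{u^2+\xi}\ge q+\frac{p-qu^2}{u^2+\xi}\ge\frac{p+q}{1+u^2}\ge\frac{p+q}2.$$

Hence $\mathsf C\ge u_0(p+q)/2$. On the other hand, taking $\xi=u_0^2$ gives $M\le(p+qu_0^2)/u_0\le2u_0(p+q)$. ∎

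### 6.1 Power laws

**Corollary 1.** *Let $\kappa(\delta)=(c/\delta)^{1/\alpha}$ with $c,\alpha>0$, and put $K_\alpha:=\alpha+\alpha^{-1/2}$. Fix $L>0$, $I$ and $b$. For all sufficiently small $\varepsilon$,*

$$B^\star\asymp K_\alpha\Big(\frac c{2\varepsilon}\Big)^{1/\alpha}.$$

*Consequently, for an absolute constant $A$:*

- *Any bound of the form (1) with $c_3>0$, valid for a deterministic optimizer, has $c_1\ge\frac12(K_\alpha/A)^\alpha$.*
- *For all large $B$, Conflict Search tuned to $B$ has error at most $\frac12(AK_\alpha)^\alpha c/B^\alpha$.*

*Proof.* Put $\beta:=(c/2\varepsilon)^{1/\alpha}$, so that $k(s)=\beta s^{-1/\alpha}+b$. Since

$$s^{-1/\alpha}\ge e^{(1-s)/\alpha}\ge\max\big\{1,\sqrt{(1-s)/\alpha}\big\},$$

we have $M\ge\beta\max\{1,\alpha^{-1/2}\}$. Once $\beta\ge b$, the choice $s=1/(1+\alpha)$ gives $M\le6\beta\max\{1,\alpha^{-1/2}\}$. Also,

$$\mathsf S=\alpha\beta\big(2^{-1/\alpha}-\Lambda^{-1/\alpha}\big)+b\ln(\Lambda/2),$$

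so $\mathsf S/\beta\to\alpha2^{-1/\alpha}$ as $\varepsilon\to0$. The estimate for $B^\star$ follows from $\alpha2^{-1/\alpha}+\max\{1,\alpha^{-1/2}\}\asymp K_\alpha$.

Solving for $\varepsilon$ gives both consequences, because the second term of (1) is $o(B^{-\alpha})$. ∎

### 6.2 Intervals of fixed length

**Corollary 2.** *Suppose that each query returns an interval of length at most $\delta$, with no improvement promised on repetition, and that $L|I|\ge64\delta>0$. No deterministic optimizer guarantees error $\delta/2$ within a fixed finite number of queries. For $0<\gamma\le1$, the number of queries needed to guarantee error $(1+\gamma)\delta/2$ is*

$$\asymp\ \ln\frac{L|I|}\delta+\frac1{\sqrt\gamma}.$$

*Proof.* Take $b=1$, with $\kappa=\infty$ on $[0,\delta)$ and $\kappa=0$ elsewhere. This $\kappa$ is convex. For $\varepsilon=\delta/2$ we have $\mathsf C=\infty$. For $\varepsilon=(1+\gamma)\delta/2$ we have $M=\sqrt{1+1/\gamma}$ and $\mathsf S=\ln(\Lambda/2)$. ∎

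So the minimax error is $\frac\delta2(1+\Theta(T^{-2}))$ once $T$ exceeds a sufficiently large absolute multiple of $\ln(L|I|/\delta)$.

### 6.3 When the Lipschitz constant disappears

**Corollary 3.** *Fix $I$ and $\varepsilon$, and suppose that $\kappa(\delta)<\infty$ for some $\delta<2\varepsilon$. Then $\limsup_{b\to0}B^\star$ stays bounded as $L\to\infty$ if and only if $\int_{4\varepsilon}^\infty\kappa(\delta)\,d\delta/\delta<\infty$.*

*Proof.* The cost $\mathsf C$ is finite, does not depend on $L$, and decreases as $b$ decreases. The cost $\mathsf S$ tends to $\int_{4\varepsilon}^{L|I|}\kappa(\delta)\,d\delta/\delta$ as $b\to0$. ∎

For example, suppose that a budget $\beta$ buys length $e^{1/\beta}-1$. For large $\beta$ this behaves like the power law with $\alpha=1$. Yet $\kappa(\delta)=1/\ln(1+\delta)$, so a budget of order $\ln\ln L$ is necessary as $L\to\infty$, however finely it is divided.

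### 6.4 Comparison with Dyadic Search

Dyadic Search cannot guarantee error $\varepsilon$ with a total budget smaller than $\kappa(\varepsilon)$. Indeed, for such a budget, right-continuity lets the environment answer $[0,\delta]$ to every query, for some $\delta\in(\varepsilon,2\varepsilon]$. The algorithm then deletes nothing and queries only its three initial points $l<m<r$. The two affine functions that take the values $0$ and $\delta$ at $l$ and $r$, in either order, are both admissible. On one of them, the error is at least $\delta$.

For power laws with $\alpha\le1$ and small $\varepsilon$, Corollary 1 shows that Dyadic Search needs more than the minimax budget by a factor of order at least $\sqrt\alpha\,2^{1/\alpha}$.

For logarithmic convergence, take $\kappa(\delta)=e^{1/\delta}$ and $b=1$. With $L$ and $I$ fixed and $\varepsilon$ small, the infimum in (2) is attained up to a constant factor at $\delta=2\varepsilon(1-\varepsilon)$, and it dominates the integral. Thus $B^\star\asymp\varepsilon^{-1/2}e^{1/(2\varepsilon)}$. Dyadic Search needs at least $e^{1/\varepsilon}$, which is nearly the square of this.

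## 7 Conclusions

For deterministic optimizers with known parameters and $L|I|\ge64\varepsilon$, the minimax budget is, up to an absolute constant factor, the sum of two costs. The search cost carries all the dependence on the Lipschitz constant. The certification cost is governed by the price of intervals of length close to $2\varepsilon$, and a single parabola already forces it.

We leave open whether a parameter-free optimizer can match this budget up to an absolute constant factor. We also leave open whether randomization helps when $f$ is fixed in advance and only the expected error is measured.

## A Full proof of Theorem 1

We repeatedly use that the difference quotient of a convex function is nondecreasing in each of its two arguments.

**Localization.** At length $s$, Step 1 removes only points $w$ with $g(w)\ge g(m)+s$ for every $g\in\mathcal F$. So $W$ always contains all minimizers of all $g\in\mathcal F$. By the argument in Section 3, the point required in Step 4 exists and has error at most $1/2$. It remains to bound the budget spent before Step 4.

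Suppose that $g\in\mathcal F$ satisfies $g(l),g(r)\le g(m)+D$. Extending the two chords through $m$ to the ends of $W$ gives

$$g(m)\le\min g+2D,\qquad g\le\min g+3D\ \text{ on }[l,r]. \tag{8}$$

When Step 1 leaves the length $s$, neither test has succeeded. So (8) holds for every $g\in\mathcal F$ with $D=3s$.

Consequently, when Step 1 begins the length $s$, (8) holds for $f$ with $D=6s$. For the first length, this follows instead from the Lipschitz assumption, which allows $D=\Lambda/4\le6s$. In both cases, $f\le\min f+18s$ on the middle half of $W$.

Contract this middle half towards a minimizer by any ratio smaller than $1/18$. By convexity, the resulting points satisfy $f<\min f+s$. So the set $\{w\in W:f(w)<\min f+s\}$ has length at least $|W|/36$, and none of its points is removed at length $s$.

Each removal multiplies $|W|$ by $3/4$, and $(3/4)^{13}<1/36$. So there are at most 12 removals, and at most 39 evaluations, at each length. Steps 1 and 2 together cost at most

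$$39\sum_{i=1}^{\lfloor\log_2\Lambda\rfloor}k(2^i)+289\,k(2)\le328\,k(2)+\frac{39}{\ln2}\,\mathsf S\le328\,\mathsf C+57\,\mathsf S. \tag{9}$$

**The points of a conflict are well separated.** From Step 2 on, $W=[0,1]$. By (8) with $D=6$, every $g\in\mathcal F$ satisfies $g(\frac12)\le\min g+12$, and $g\le\min g+18$ on $[\frac14,\frac34]$. We claim that, after Step 2, every conflict satisfies

$$z-x>10^{-4}\qquad\text{and}\qquad y-z>10^{-4}. \tag{10}$$

Let $g,h$ be the two functions of the conflict. By symmetry, assume that $z\le\frac12$. Then

$$\frac1{2(z-x)}<\frac{g(z)-g(x)}{z-x}\le\frac{g(3/4)-g(z)}{3/4-z}\le72,$$

so $z-x>1/144$. Hence the grid of Step 2 has a point $w$ in $[x,z-\frac1{288}]$.

Since $g(x)<g(z)$, convexity gives $g(w)\le g(z)\le g(\frac12)$. At both $w$ and $\frac12$, the functions $g$ and $h$ differ by at most 2. Therefore $h(w)\le h(\frac12)+4\le\min h+16$, and

$$\frac1{2(y-z)}<\frac{h(z)-h(y)}{y-z}\le\frac{h(w)-h(z)}{z-w}\le16\cdot288.$$

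So $y-z>1/9216$, which proves (10).

**Surviving conflicts are nearly symmetric.** Let $(x,z,y)$ be a conflict after epoch $j$, with functions $g,h$. Put

$$Q:=\frac{(y-x)^2}{4(z-x)(y-z)}=1+\frac{(2z-x-y)^2}{4(z-x)(y-z)}\ge1+(2z-x-y)^2, \tag{11}$$

where the inequality uses $4(z-x)(y-z)\le(y-x)^2\le1$.

The triple was also a conflict before the epoch, so $x$ and $y$ lie in the respective windows. Let $\hat x$ be the smallest grid point of the left window with $\hat x\ge x$. Let $\hat y$ be the largest grid point of the right window with $\hat y\le y$. Since $0<\theta_j\le1$, (10) gives

$$\hat x<z<\hat y,\qquad \hat y-\hat x\ge(1-\theta_j)(y-x).$$

By the monotonicity of difference quotients,

$$\frac{g(\hat y)-g(\hat x)}{\hat y-\hat x}>\frac1{2(z-x)},\qquad \frac{h(\hat x)-h(\hat y)}{\hat y-\hat x}>\frac1{2(y-z)}.$$

At both grid points, $g$ and $h$ differ by at most $s_j$. Adding the two inequalities therefore gives

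$$2s_j>\frac{\hat y-\hat x}2\Big(\frac1{z-x}+\frac1{y-z}\Big)\ge2(1-\theta_j)Q. \tag{12}$$

This has two consequences.

(a) Since $1+u_j^2\le2$, we have $1-\theta_j\ge s_j/(1+u_j^2)$. So (12) forces $Q<1+u_j^2$. By (11), every conflict after epoch $j$ satisfies $|2z-x-y|<u_j$.

(b) If $1-s_j\ge u_j^2$, then $1-\theta_j\ge s_j$, and (12) contradicts $Q\ge1$. In this case no conflict survives epoch $j$.

**The windows shrink.** Let $(x,z,y)$ and $(x',z',y')$ be conflicts after epoch $j$, with $z\le z'$. Take $g$ from the first and $h'$ from the second. By convexity, $g$ is nondecreasing to the right of $z$, and $h'$ is nonincreasing to the left of $z'$. So the pair $g,h'$ makes both $(x,z,y')$ and $(x,z',y')$ conflicts.

Applying (a) to $(x,z,y)$ and $(x,z,y')$ gives $|y-y'|<2u_j$. Applying it to $(x,z',y')$ and $(x',z',y')$ gives $|x-x'|<2u_j$. Hence the windows of epoch $j+1$ have length at most $2u_j=4u_{j+1}$. Those of epoch 0 have length at most $1\le4u_0$.

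**The cost of Step 3.** Each of the two grids of epoch $j$ has at most $2+4\cdot10^4u_j/\theta_j$ points. Since $\psi_\sigma(u_j)=k(s_j)/(2\theta_j)$, the epoch costs at most

$$4k(s_j)+16\cdot10^4\,u_j\psi_\sigma(u_j).$$

If epoch $j$ is not the last, then (b) gives $1+u_j^2-s_j<2u_j^2$. Hence

$$b\le k(s_j)\le2u_j^2\,\psi_\sigma(u_j). \tag{13}$$

As $\psi_\sigma\le k(\sigma)/(1-\sigma)<\infty$, this can hold for only finitely many $j$. So the number of epochs is finite.

In the last epoch we use $k(s_j)\le k(\sigma)$, and in all the others we use (13). Since $\psi_\sigma$ is nonincreasing, $u_j\psi_\sigma(u_j)\le2\int_{u_j/2}^{u_j}\psi_\sigma$. Step 3 therefore costs at most

$$4k(\sigma)+2(16\cdot10^4+8)\int_0^1\psi_\sigma\le640032\,\mathsf C.$$

Adding (9), the total budget spent before Step 4 is at most $10^6(\mathsf S+\mathsf C)$. ∎
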